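\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\Gr}{\mathrm{Gr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Brownian motion and the quaternionic spectrum]{Brownian Motion, the Brown Measure, and the Quaternionic Spectrum of Free Atomic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

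\begin{abstract}
Let $p$ and $q$ be bounded, non-scalar, freely independent Hermitian operators. We prove that the Brown measure of $p+iq$ is the exit distribution of a four-dimensional Brownian motion, lifted through the Quaternionic Green's function. We then consider quaternionic operators with three or four such components, each having finitely many atoms. We show that the left spectrum consists of finitely many eigenvalues and the closure of an explicit open semialgebraic subset of $\R^3$ or $\R^4$. The exit distribution extends the Brown measure to these operators, and we compute it. The proofs rest on a function which is harmonic in dimension four. For five or more components, the corresponding description of the Clifford spectrum is false in general.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(M,\tau)$ is a von Neumann algebra equipped with a faithful normal tracial state. For a non-normal $X\in M$, the role of the eigenvalue distribution is played by the \textit{Brown measure} \cite{Brown}. A basic case is $X=p+iq$ with $p,q$ Hermitian and free. Operator-valued subordination gives a numerical scheme for this measure \cite{BSS}. Formulas are known when $q$ is semicircular \cite{HallHo}, when $q$ is free Poisson and $p$ satisfies a regularity assumption \cite{LNSZ}, and when $p$ and $q$ both have two atoms \cite{Zhou1}.

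Jarosz and Nowak \cite{JN} proposed to study $p+iq$ through the \textit{Quaternionic Green's function} $\G_\X$, which is defined on the quaternions $\HH$. Its inverse has the form
\[
\B_\X(Q)=k(Q)+ik'(Q)-l(Q)\,Q^*
\]
with $k,k',l$ real. Zhou \cite{Zhou2} made these computations rigorous and examined two heuristics which read off the support and the boundary of the Brown measure from the equation $l=0$. They are tested there when $p$ and $q$ have two atoms, and the predicted boundary is shown to lie on an algebraic curve for generic atomic $p$ and $q$.

In these works $l$ matters through its zero set, and two of the four quaternionic directions serve only as a regularization. We ask whether the four dimensions have a meaning of their own. Specifically, what becomes of the spectrum and the Brown measure when the unused directions are also occupied by free operators?

\begin{definition}\label{def:X}
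Let $d\ge2$, and let $p_1,\dots,p_d\in M$ be Hermitian, freely independent and non-scalar, with spectral measures $\mu_1,\dots,\mu_d$. They are \textbf{atomic} if each $\mu_j$ has finite support. Let $e_1,\dots,e_4$ be the units $1,\mathbf i,\mathbf j,\mathbf k$ of $\HH\subset M_2(\C)$, with $e_2=\mathrm{diag}(i,-i)$. For $d\le4$, put
\[
\X=e_1\otimes p_1+\dots+e_d\otimes p_d\in M_2(M).
\]
The \textbf{left spectrum} $\sigma$ is the set of $Q\in\HH$ for which $Q-\X$ is not invertible. It lies in the span $\R^d$ of $e_1,\dots,e_d$.
\end{definition}

For $d=2$, $\sigma$ is the spectrum of $p_1+ip_2$. Left spectra of matrices go back to Wood \cite{Wood}. They are a case of the \textit{Clifford spectrum} \cite{Kisil}, which makes sense for every $d$. It has been computed for special tuples of matrices and operators (see \cite{DLS}, \cite{CL}, \cite{CLL}), but we know of no general description for three or more free operators.

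Our starting point is that \textit{$l$ is harmonic on $\HH$}. This leads to the following results.
\begin{enumerate}
\item Let $d=2$, with no assumption of atomicity. Run a Brownian motion in $\HH$ from $0$, and continue $\B_\X$ along it until $l$ reaches $0$, possibly at time $\infty$. The final value of $\B_\X$ is distributed according to the Brown measure (Theorem \ref{thm:brown}).
\item Let the $p_j$ be atomic and $d\in\{3,4\}$. Then $\sigma$ is the closure of an explicit open semialgebraic set in $\R^d$, together with finitely many explicit eigenvalues, and $\HH\setminus\sigma$ is connected (Theorem \ref{thm:spectrum}). In particular, the support heuristic of \cite{Zhou2} correctly predicts $\sigma$.
\item For atomic $p_j$ and $d\le4$, the procedure in (1) defines a probability measure, which we compute. Its support is the boundary of $\sigma$ in $\HH$, which is all of $\sigma$ if $d\le3$. As a consequence, if all the weights of the $\mu_j$ are multiples of $1/n$, then $\sigma$ has at most $n$ components (Theorem \ref{thm:measure}).
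\item The restriction to the quaternions is sharp. For every $d\ge5$, there are atomic $p_j$ whose Clifford spectrum has an isolated point that is not an eigenvalue and is missed by the support heuristic (Theorem \ref{thm:five}).
\end{enumerate}
For $d=3,4$ the measure in (3) is defined by extending (1). We make no claim about eigenvalue counts of random matrices.

Several of our tools have been used before. The subordination equations come from \cite{BMS}, and the system \eqref{eqn:system} extends the one in \cite{JN} and \cite{Zhou2}. The passage from holomorphic functions to harmonic functions on $\R^4$ is the computation behind Fueter's theorem \cite{Fueter}, and the first-order equations in Proposition \ref{prop:harmonic} are of the type studied by Leutwiler \cite{Leutwiler}. To prove invertibility we use an argument of Hall and Ho \cite{HallHo2}. A different realization of measures as Brownian exit laws, in the plane, is due to Gross \cite{Gross}.

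Section \ref{sec:prelim} collects the background, and Section \ref{sec:l} derives the differential equations for $l$. Section \ref{sec:brown} treats $p+iq$. Section \ref{sec:spectrum} determines the spectrum in the atomic case and contains the examples. Section \ref{sec:measure} computes the exit distribution.

\section{Preliminaries}\label{sec:prelim}

\subsection{Clifford spectrum and Quaternionic Green's function}
In this subsection, we set up notation that works for all $d$. Let $N\ge d$, let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and write $\xi=(x,\xi^\perp)\in\R^d\times\R^{N-d}$. The inversion $v^\sharp=v/|v|^2$ serves as a chart at infinity on $\hat\R^N=\R^N\cup\{\infty\}$.

Choose anticommuting Hermitian unitary matrices $\gamma_1,\dots,\gamma_N$, and put
\[
\gamma(\xi)=\sum_{j\le N}\xi_j\gamma_j,\qquad Y(\xi)=\gamma(\xi)\otimes1-\sum_{j\le d}\gamma_j\otimes p_j .
\]
The \textbf{Clifford spectrum} $\sigma$ is the set of $\xi$ for which $Y(\xi)$ is not invertible. An \textbf{eigenvalue} is a point where $Y(\xi)$ has a kernel. Since $Y(\xi)^2=Y(x)^2+|\xi^\perp|^2$, the set $\sigma$ is a compact subset of $\R^d$. We also write $\tau$ for the normalized trace on matrices over $M$. For $\xi\notin\sigma$, let
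\[
U(\xi)=\tfrac12\tau[\log Y(\xi)^2],\qquad \G=\nabla U,\qquad S(\xi)=\tau[Y(\xi)^{-2}].
\]
None of these depends on the choice of the $\gamma_j$, because an irreducible choice is unique up to equivalence and an overall sign. The formula for $Y(\xi)^2$ and the identity $\partial_jU=\tau[\gamma_jY^{-1}]$ give
\begin{equation}\label{eqn:basic}
\G(\xi)^\perp=S(\xi)\,\xi^\perp,\qquad |\G(\xi)|^2\le S(\xi).
\end{equation}
By the Neumann series, $\G(v^\sharp)=v+O(|v|^2)$ is real-analytic near $v=0$, and $S(v^\sharp)\sim|v|^2$. We set $\G(\infty)=0$. Points in the target of $\G$ are denoted by $g$. When $N=d+1$, we write $\xi=(x,\epsilon)$ and $g=(g_1,\dots,g_d,\eta)$.

For $N=4$, identify $\R^4$ with $\HH$ and take $\gamma_j=\left(\begin{smallmatrix}0&e_j\\e_j^*&0\end{smallmatrix}\right)$. Then $\sigma$ is the left spectrum, and $U(Q)=\log\Delta(Q-\X)$, where $\Delta$ is the Fuglede--Kadison determinant. The Quaternionic Green's function is
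\[
\G_\X(Q)=(\mathrm{id}\otimes\tau)[(Q-\X)^{-1}].
\]
It takes values in $\HH$ by the proof of Proposition \ref{prop:subordination}, and $\G$ is its quaternionic conjugate. Conjugation is an isometry, so it makes no difference which of the two we use.

\subsection{A single Hermitian operator}
Let $G_j$ be the Cauchy transform of $\mu_j$, and define
\[
\G_j(v)=\int(v-\alpha e_j)^\sharp\,d\mu_j(\alpha),\qquad S_j(v)=\int|v-\alpha e_j|^{-2}\,d\mu_j(\alpha).
\]
For $\zeta\in\C$ and a unit vector $n\perp e_j$, write $[\zeta,n]_j=(\Re\zeta)e_j+(\Im\zeta)n$. If $v=[\zeta,n]_j$ with $\zeta\notin\R$, and $w=G_j(\zeta)$, then
\begin{equation}\label{eqn:slice}
\G_j(v)=[\bar w,n]_j,\qquad \G_j(v)^\sharp=[1/w,n]_j,\qquad -\frac1{S_j(v)}=\frac{\Im\zeta}{\Im w}.
\end{equation}
There is a positive measure $\nu_j$, whose mass $V_j>0$ is the variance of $p_j$, such that
\[
\frac1{G_j(\zeta)}=\zeta-\tau(p_j)+\int\frac{d\nu_j(\alpha)}{\alpha-\zeta}.
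\]
Let $J_u$ denote the reflection in $u^\perp$. It follows that
\begin{equation}\label{eqn:h}
h_j(v):=\G_j(v)^\sharp-v=-\tau(p_j)e_j+J_{e_j}\int(v-\alpha e_j)^\sharp\,d\nu_j(\alpha).
\end{equation}
Put $c_j(v)=\int|v-\alpha e_j|^{-2}d\nu_j(\alpha)$ and $t_j=c_j/(1+c_j)$. Comparing the components of \eqref{eqn:h} orthogonal to $e_j$ shows that
\begin{equation}\label{eqn:t}
1-t_j=|\G_j|^2/S_j,\qquad v-(1-t_j(v))\,\G_j(v)^\sharp\in\R e_j.
\end{equation}
Since $|u^\sharp-v^\sharp|=|u-v|/(|u||v|)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:lip}
|h_j(v)-h_j(v')|\le\sqrt{c_j(v)c_j(v')}\,|v-v'|,\qquad \|Dh_j\|\le c_j .
\end{equation}

\subsection{Subordination}

\begin{proposition}\label{prop:subordination}
Let $N>d$. There is a real-analytic map $\Phi=(\omega_1,\dots,\omega_d)$ on $\{\xi^\perp\ne0\}$ such that each $\omega_j^\perp$ is a positive multiple of $\xi^\perp$, and
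\begin{equation}\label{eqn:sub}
\G_j(\omega_j)=\G(\xi)\quad(1\le j\le d),\qquad \xi=\sum_j\omega_j-(d-1)\G(\xi)^\sharp .
\end{equation}
\end{proposition}

\begin{proof}
By rotational symmetry in $\xi^\perp$, we may take $N=d+1$ and $\epsilon>0$. The operators $Y_j=\gamma_j\otimes p_j$ are free with respect to $E=\mathrm{id}\otimes\tau$. For a matrix $b$ with $\Im b>0$, let $F_j(b)=E[(b-Y_j)^{-1}]^{-1}$, and define $F$ in the same way from $\sum Y_j$. By \cite[Theorem 2.2]{BMS} and induction on $d$, there are analytic maps $\omega_j$ with
\[
\Im\omega_j(b)\ge\Im b,\qquad F_j(\omega_j(b))=F(b),\qquad \sum_j\omega_j(b)=b+(d-1)F(b).
\]
Identify $(x,\epsilon)$ with the matrix $\gamma(x)+i\epsilon$, whose inverse is $(\gamma(x)-i\epsilon)/(|x|^2+\epsilon^2)$. On such matrices, $F_j$ is the map $\G_j^\sharp$. If $F(\xi)\in\R^{d+1}$, then taking traces of $F(\xi)^{-1}$ against $1$ and the $\gamma_j$ shows that $F(\xi)=\G(\xi)^\sharp$. So it suffices to prove that $\omega_j(b)\in\R^{d+1}$ when $b\in\R^{d+1}$.

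The tuple $(\omega_j(b))$ is a fixed point of
\[
(w_j)_j\longmapsto\Big(b+\sum_{k\ne j}(F_k(w_k)-w_k)\Big)_j .
\]
The functions $F_k(w)-w$ have non-negative imaginary part and are bounded on $\{\Im w\ge1\}$ \cite[Section 2]{BMS}. By Cauchy's estimates, the map is a contraction of $\{\Im w\ge\epsilon\}^d$ when $\epsilon$ is large. It preserves tuples in $\R^{d+1}$, so the claim holds for large $\epsilon$. By analyticity, it holds for all $\epsilon>0$.
\end{proof}

\subsection{Brownian motion}\label{sec:BM}
Let $W_s$ be a standard Brownian motion in $\HH$ with $W_0=0$. Almost surely $W_s\to\infty$. We use the following standard facts (see \cite{PortStone}, \cite{Grigoryan}).

A countable union of submanifolds of dimension at most $2$ is \textit{polar}: almost surely $W$ does not visit it at positive times. A closed polar set does not disconnect a domain, and it is removable for bounded harmonic functions. If $u$ is a non-constant harmonic function on a domain, then $\{u=c,\ \nabla u=0\}$ is polar. Indeed, it is a real-analytic set, and it has no three-dimensional stratum by uniqueness in the Cauchy problem.

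Now let $\Omega$ be a connected manifold with a local diffeomorphism to $\HH$, and let $o\in\Omega$ lie over $0$. Give $\Omega$ the pulled-back metric. The lift of $W$ from $o$, for as long as it exists, is Brownian motion on $\Omega$. Its expected occupation density is $2\,\Gr$, where $\Gr$ is the least positive solution of $-\nabla^2\Gr=\delta_o$. For $\Omega=\HH$, we have $\Gr=1/(4\pi^2|g|^2)$. On a part of the boundary which is a smooth hypersurface with $\Omega$ on one side, the exit distribution is $|\nabla\Gr|\,d\mathcal H^3$, where $\mathcal H^3$ is surface measure.

\section{The function $l$}\label{sec:l}

In this section, we find the linear differential equations satisfied by the inverse of $\G$.

\begin{definition}
A \textbf{branch} on an open subset of $\R^N\setminus\{0\}$ is a tuple of real-analytic maps $\omega_j$ with $\G_j(\omega_j(g))=g$. For a branch, put
\begin{equation}\label{eqn:Bl}
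\B=\sum_j\omega_j-(d-1)g^\sharp,\qquad l=\frac{d-1}{|g|^2}-\sum_j\frac1{S_j(\omega_j)}.
\end{equation}
\end{definition}

For $d=2$ and $N=4$, \eqref{eqn:slice} shows that this is the function $l$ of \cite{Zhou2}. The formulas \eqref{eqn:Bl} also make sense for a single tuple $(\omega_j)$ with $\G_j(\omega_j)=g$. Since $\omega_j^\perp=g^\perp/S_j$, we have
\begin{equation}\label{eqn:perp}
\B^\perp=-l\,g^\perp,\qquad\text{and hence}\qquad l(\Phi(\xi))=-1/S(\xi)
\end{equation}
by \eqref{eqn:basic} and \eqref{eqn:sub}.

\begin{proposition}\label{prop:harmonic}
Every branch has the following properties.
\begin{enumerate}
\item The matrix $D\B$ is symmetric, with trace $-(N-2)\,l$.
\item If $N=4$, then $l$ is harmonic, and so is each term of $l$ in \eqref{eqn:Bl}.
\item If $N=d+1$ and $\B=(x,\epsilon)$, then
\[
\sum_{j=1}^d dg_1\wedge\dots\wedge dx_j\wedge\dots\wedge dg_d=\eta\star dl-(d-2)\,l\,dg_1\wedge\dots\wedge dg_d .
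\]
Here $dx_j$ replaces $dg_j$, and $\star$ is the Hodge star for the orientation $d\eta\wedge dg_1\wedge\dots\wedge dg_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
By continuity, we may work off the coordinate axes. By \eqref{eqn:slice}, $\omega_j$ is locally the map $[\bar w,n]_j\mapsto[B_j(w),n]_j$, where $B_j$ is a holomorphic local inverse of $G_j$. The map $g\mapsto g^\sharp$ has the same form, with $1/w$ in place of $B_j(w)$.

On the plane spanned by $e_j$ and $n$, the derivative $D\omega_j$ is conjugate-linear, hence symmetric and traceless. On the orthogonal complement, it is multiplication by $\Im B_j(w)/\Im\bar w=1/S_j$. Summing over the terms of $\B$ gives (1).

Let $\rho$ be the distance to the $j$th axis in $\R^4$. On functions of $(g_j,\rho)$, the Laplacian is $f\mapsto\rho^{-1}(\partial_{g_j}^2+\partial_\rho^2)(\rho f)$. It annihilates $\Im B_j(w)/\Im w$, which proves (2).

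For (3), we have $\epsilon=-l\eta$ by \eqref{eqn:perp}. Hence (1) gives
\[
\partial_\eta x_j=-\eta\,\partial_{g_j}l,\qquad \sum_j\partial_{g_j}x_j=\eta\,\partial_\eta l-(d-2)\,l .
\]
Substituting these into the left-hand side of (3) gives the right-hand side.
\end{proof}

\section{Brown measure of $X=p+iq$}\label{sec:brown}

In this section, $d=2$ and $N=4$, and the operators $p=p_1$ and $q=p_2$ need not be atomic. With $\epsilon=|\xi^\perp|$,
\[
U(x,\epsilon)=\tfrac12\tau[\log(|x-X|^2+\epsilon^2)].
\]
This is subharmonic in $x\in\C$, and it decreases to $U(x,0)=\log\Delta(x-X)$ as $\epsilon\to0$. The Brown measure is $\mu_X=\frac1{2\pi}\nabla^2U(\cdot,0)$.

\begin{theorem}\label{thm:brown}
Let $p,q\in M$ be Hermitian, freely independent and non-scalar, and let $X=p+iq$. Almost surely, there is a unique maximal continuous path $(Q_s)_{0\le s<s_0}$ in $\hat\HH\setminus\sigma$, with $s_0\le\infty$, such that
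\[
Q_0=\infty,\qquad \G(Q_s)=W_s .
\]
As $s\uparrow s_0$, the quantity $l=-1/S(Q_s)$ tends to $0$, and $Q_s$ converges to a point of $\sigma$. The distribution of this point is $\mu_X$.
\end{theorem}

\begin{proof}
The proof has four steps.

\textit{Step 1: the lift.} Let $\Gamma$ be the union of the $2$-spheres $\{[\bar w,n]_j:n\perp e_j,\ |n|=1\}$, where $j=1,2$ and $w$ runs over the countably many non-real critical values of $G_j$. Almost surely $W_s\notin\Gamma\cup\C$ for all $s>0$.

Let $\Omega\subset\hat\HH\setminus\sigma$ be the open set on which $\G$ is a local diffeomorphism. It contains $\infty$. Suppose that $\G(Q)\notin\Gamma\cup\C$. Then $Q\notin\C$, and each $\G_j$ is locally invertible at $\omega_j(Q)$. By \eqref{eqn:sub}, some branch satisfies $\B\circ\G=\mathrm{id}$ near $Q$, so $Q\in\Omega$. This gives the existence and uniqueness of the maximal lift.

Such points $Q$ are dense in $\Omega$. Therefore $l=-1/S$ is harmonic on $\Omega\setminus\{\infty\}$ in the coordinate $g=\G(Q)$. Since $l\sim-|g|^{-2}$ at $Q=\infty$, B\^ocher's theorem gives
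\begin{equation}\label{eqn:pole}
\nabla^2l=4\pi^2\delta_\infty\quad\text{on }\Omega .
\end{equation}

\textit{Step 2: the endpoint.} We first show that $S(Q_s)\to\infty$. If $s_0=\infty$, this follows from $|W_s|^2\le S(Q_s)$. Suppose that $s_0<\infty$ and that $S(Q_s)$ is bounded along a sequence of times tending to $s_0$. Along this sequence, $Q_s^\perp=W_s^\perp/S(Q_s)$ stays away from $0$, and $Q_s$ is bounded because $W_{s_0}\ne0$. A limit point $Q$ lies outside $\C$ and satisfies $\G(Q)=W_{s_0}$. Then $Q\in\Omega$, and the lift continues past $s_0$, which is a contradiction.

Next, write $\omega_j(Q_s)=[\zeta_j(s),n_j(s)]_j$ with $\Im\zeta_j(s)>0$. By \eqref{eqn:slice}, $G_j(\zeta_j(s))$ has a non-zero limit in $\hat\C$. Koebe's lemma \cite[Section 9.1]{Pommerenke} says that a non-constant bounded holomorphic function on the disc cannot tend to a constant along a sequence of arcs whose diameters are bounded below. After Cayley transforms it applies to $G_j$, so $\zeta_j(s)$ converges. The limit is finite because $G_j(\infty)=0$.

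If $s_0<\infty$, then $n_j(s)$ also converges. If $s_0=\infty$, then the limit of $\zeta_j(s)$ is real. In both cases $Q_s=\omega_1+\omega_2-W_s^\sharp$ converges, and the limit is in $\sigma$ because $S(Q_s)\to\infty$.

\textit{Step 3: an approximation of $\mu_X$.} For $\lambda>0$, let
\[
L_\lambda(x)=\max_{\epsilon\ge0}\Big(U(x,\epsilon)-\frac{\epsilon^2}{2\lambda}\Big).
\]
The derivative $\partial U/\partial(\epsilon^2)=S/2$ is strictly decreasing in $\epsilon$, and $S\le\epsilon^{-2}$. So the maximum is attained at a unique $\epsilon_\lambda(x)\in[0,\sqrt\lambda]$. On the open set $E_\lambda=\{\epsilon_\lambda>0\}$, this is the real-analytic solution of $S(x,\epsilon)=1/\lambda$, and
\begin{equation}\label{eqn:gradL}
\nabla L_\lambda(x)=(g_1,g_2),\qquad\text{where } g=\G(x,\epsilon_\lambda(x)).
\end{equation}

The function $L_\lambda$ is a supremum of subharmonic functions. It is upper semicontinuous because $U$ is and the maximum may be taken over $[0,\sqrt\lambda]$. Hence it is subharmonic. It equals $U(x,0)$ for large $|x|$, so $\mu^\lambda=\frac1{2\pi}\nabla^2L_\lambda$ is a probability measure. From $U(x,0)\le L_\lambda(x)\le U(x,\sqrt\lambda)$, we see that $\mu^\lambda\to\mu_X$ weakly as $\lambda\to0$.

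\textit{Step 4: the flux.} Let $s_\lambda<s_0$ be the first time at which $l=-\lambda$. Then $Q_{s_\lambda}\in\Sigma\cap\Omega$, where
\[
\Sigma=\{(x,\epsilon_\lambda(x)e^{i\phi}):x\in E_\lambda,\ 0\le\phi<2\pi\}
\]
is a smooth hypersurface on which $dl\ne0$. Consider the component of $\Omega\cap\{l<-\lambda\}$ that contains $\infty$. By \eqref{eqn:pole} and minimality, its function $\Gr$ is at most $(-l-\lambda)/4\pi^2$. Both functions vanish on the part of the boundary in $\Sigma\cap\Omega$, so the same inequality holds for their inward normal derivatives. Thus the law of $Q_{s_\lambda}$ is at most the measure $|{\star dl}|/4\pi^2$ on $\Sigma\cap\Omega$.

Write $g^\perp=\eta e^{i\phi}$. Up to sign, the form $\star dl$ in $\R^4$ is the wedge product of $d\phi$ with the form $\eta\star dl$ in the three variables $(g_1,g_2,\eta)$. By Proposition \ref{prop:harmonic}(3) with $d=2$, and by \eqref{eqn:gradL}, its restriction to $\Sigma\cap\Omega$ is
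\[
\pm(dx_1\wedge dg_2+dg_1\wedge dx_2)\wedge d\phi=\pm\nabla^2L_\lambda\;dx_1\wedge dx_2\wedge d\phi .
\]
Integrating over $\phi$, we find that the law of the $x$-coordinate of $Q_{s_\lambda}$ is at most $\mu^\lambda$. Both are probability measures, so they are equal. Finally, $s_\lambda\uparrow s_0$ as $\lambda\to0$, and the theorem follows from Steps 2 and 3.
\end{proof}

\begin{remark}\normalfont
If $p$ and $q$ are semicircular with variance $1/2$, then $l=1-|g|^{-2}$. The path $W$ stops at a uniform point of the unit sphere, where $\B$ is the projection onto $\C$. So the theorem recovers the circular law. In general, $\mu^\lambda$ is the Brown measure of $X+\sqrt\lambda\,c$ for a free circular element $c$, by the determinant formula in \cite{Zhong}, which suggested the definition of $L_\lambda$. Step 4 realizes all of these measures along one Brownian path.
\end{remark}

\section{Spectrum of $\X$}\label{sec:spectrum}

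From now on, the $p_j$ are atomic. In this section, we determine $\sigma$ for $d=3,4$, and then show that the answer does not extend to $d\ge5$.

\begin{definition}
For $x\in\R^d$, let
\[
m(x)=1-\sum_j\big(1-\mu_j(\{x_j\})\big),
\]
and let $\mathcal A$ be the finite set where $m>0$. Let $\D$ be the set of $x\in\R^d$ such that $\G(x,\epsilon)$ converges in $\R^{d+1}$, as $\epsilon\to0^+$, to a vector with $\eta>0$.
\end{definition}

\begin{theorem}\label{thm:spectrum}
Let $d\in\{3,4\}$, and let $p_1,\dots,p_d$ be as in Definition \ref{def:X} and atomic. Then
\[
\sigma=\overline\D\cup\mathcal A,
\]
and $\HH\setminus\sigma$ is connected. The points of $\mathcal A$ are the eigenvalues, and they are isolated in $\sigma$. The set $\D$ is open in $\R^d$ and semialgebraic. It consists of the $x$ for which there are $t_j\in\R$ and $w_j\in\C$ with
\begin{equation}\label{eqn:system}
\begin{gathered}
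G_j\Big(x_j+\frac{1-t_j}{w_j}\Big)=w_j\quad(1\le j\le d),\qquad \sum_jt_j=1,\\
\sum_j(\Re w_j)^2<|w_1|^2=\dots=|w_d|^2 .
\end{gathered}
\end{equation}
\end{theorem}

In particular, $\sigma$ is the closure of the set where $\lim_{\epsilon\to0^+}\G(x,\epsilon)$ either has $\eta\ne0$ or fails to exist. This is the set in the support heuristic of \cite{Zhou2}.

The proof has three parts:
\begin{enumerate}
\item Assemble all branches into a compact space.
\item Identify the complement of $\sigma$ with the region $l<0$.
\item Use harmonicity to show that $l$ changes sign at its zeros.
\end{enumerate}
The first two parts are valid for all $d\ge2$.

\subsection{The space of branches}
The rational map $G_j$ exchanges the two half-planes and has no critical points on $\hat\R$. By \eqref{eqn:slice}, $\G_j$ extends to an open, finite-to-one, real-analytic self-map of $\hat\R^N$. It is a covering over the complement of a finite union $\Gamma_j$ of $(N-2)$-spheres, which contains neither $0$ nor $\infty$. At a critical point, $1+Dh_j$ is singular, so $t_j\ge1/2$ by \eqref{eqn:lip}. Let $\Gamma=\bigcup_j\Gamma_j$.

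\begin{definition}
The \textbf{space of branches} is the compact set
\[
\RR_N=\{\omega\in(\hat\R^N)^d:\G_1(\omega_1)=\dots=\G_d(\omega_d)\}.
\]
We write $g=g(\omega)$ for the common value, and $T=\sum_jt_j(\omega_j)$.
\end{definition}

The map $g:\RR_N\to\hat\R^N$ is open and finite-to-one, and it is a covering over the complement of $\Gamma$. We regard $\RR_N$ as the part of $\RR_{N+1}$ lying over $\hat\R^N$. Define $\B$ and $l$ by \eqref{eqn:Bl}.

\textit{Points with $g\ne0$.} Here the $\omega_j$ are finite and $0<t_j<1$. By \eqref{eqn:h} and \eqref{eqn:t}, the conditions $\omega\in\RR_N$ and $\B(\omega)=\xi$ are together equivalent to
\begin{equation}\label{eqn:fixed}
\omega_j=\xi+\sum_{k\ne j}h_k(\omega_k)\qquad(1\le j\le d),
\end{equation}
and we have
\begin{equation}\label{eqn:lT}
l=(T-1)/|g|^2 .
\end{equation}
This includes the points over $g=\infty$. There $\omega_j=x_je_j$ with $x_j$ an atom of $\mu_j$, and $\B=x$, $1-T=m(x)$, $l=0$.

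\textit{Points with $g=0$.} Each $\omega_j$ is either $\infty$ or a zero of $G_j$ on the $j$th axis, and $g$ is a local coordinate. If $\omega_j=\infty$, then nearby
\[
\omega_j-g^\sharp=[R_j(w),n]_j,\qquad \frac1{|g|^2}-\frac1{S_j}=\frac{\Im R_j(w)}{\Im w},
\]
where $g=[\bar w,n]_j$ and $R_j(w)=\tau(p_j)+V_jw+\cdots$ is the $R$-transform. Both expressions are real-analytic at $g=0$. There are three cases.
\begin{itemize}
\item All $\omega_j$ are infinite. We call this point $o$. Here $\B=\infty$ and $l=-\infty$, and $l+|g|^{-2}$ is real-analytic.
\item Exactly one $\omega_j$, say $\omega_1$, is finite. Then $\B$ and $l$ are real-analytic, and at this point
\begin{equation}\label{eqn:zero}
l=\sum_{j\ge2}V_j-S_1^{-1},\qquad D\B=S_1^{-1}J_{e_1}-\sum_{j\ge2}V_jJ_{e_j}.
\end{equation}
\item At least two $\omega_j$ are finite. Then $l=+\infty$.
\end{itemize}
Thus $l:\RR_N\to[-\infty,\infty]$ and $\B:\{l<\infty\}\to\hat\R^N$ are continuous. Finally, let
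\[
\ZZ_N=\{g\ne\infty,\ l=0\}\cup\{g=\infty,\ T=1\}\subset\RR_N .
\]

\subsection{The region $l<0$}

\begin{lemma}\label{lem:inverse}
\leavevmode
\begin{enumerate}
\item Suppose that $\omega,\omega'\in\RR_N$ both have $g\ne0$, and that $T(\omega)\le1$ and $T(\omega')<1$. If $\B(\omega)=\B(\omega')$, then $\omega=\omega'$.
\item The map $\B$ has a real-analytic local inverse at $\omega$ in each of these cases:
\begin{enumerate}
\item $g\ne0$ and $T<1$;
\item $g=0$ and $-\infty<l<0$;
\item $d\ge3$, $T=1$, $g$ is finite and on none of the axes $\R e_1,\dots,\R e_d$, and the vectors $g,e_1,\dots,e_d$ span $\R^N$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use primes for quantities at $\omega'$. Let $r_j=\sqrt{(1-t_j)(1-t_j')}$ and $C=\max_j|\omega_j-\omega_j'|/r_j$. If $C>0$, then \eqref{eqn:fixed} and \eqref{eqn:lip} give, for every $j$,
\[
|\omega_j-\omega_j'|\le C\sum_{k\ne j}\sqrt{t_kt_k'}\le C\sqrt{(T-t_j)(T'-t_j')}<Cr_j .
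\]
This is a contradiction.

(2) Case (b) follows from \eqref{eqn:zero}. In the other cases, we apply the implicit function theorem to \eqref{eqn:fixed}. Suppose that $\delta_j=\sum_{k\ne j}Dh_k\,\delta_k$ for all $j$, with $C=\max_j|\delta_j|/(1-t_j)>0$. Then
\begin{equation}\label{eqn:linear}
|\delta_j|\le\sum_{k\ne j}|Dh_k\,\delta_k|\le\sum_{k\ne j}c_k|\delta_k|\le C(T-t_j).
\end{equation}
This is impossible in case (a).

In case (c), equality holds throughout \eqref{eqn:linear} at an index attaining the maximum. So every other index attains the maximum too, and equality holds for all $j$. Since $d\ge3$, any two of the vectors $Dh_k\,\delta_k$ occur in a common sum, so they all point in the same direction. Hence there is a $v\ne0$ with $Dh_k\,\delta_k=t_kv$ and $\delta_k=(1-t_k)v$. That is, $Dh_k\,v=c_kv$ for all $k$.

By \eqref{eqn:h}, $Dh_k/c_k$ is an average of the isometries $J_{e_k}J_u$, where $u=\omega_k-\alpha e_k$ and $\alpha\in\operatorname{supp}\nu_k$. Each of them must fix $v$. As $u$ is not parallel to $e_k$, this forces $v$ to be orthogonal to $e_k$ and $u$, and hence to $g$. This holds for all $k$, so $v=0$, a contradiction.
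\end{proof}

\begin{proposition}\label{prop:resolvent}
Let $N\ge d\ge2$.
\begin{enumerate}
\item $\B$ is a homeomorphism from $\{l<0\}\subset\RR_N$ onto $\hat\R^N\setminus\sigma$. On this set, $\G\circ\B=g$ and $S\circ\B=-1/l$.
\item $S(\xi)\to\infty$ as $\xi$ approaches $\sigma$. The boundary of $\sigma$ in $\R^N$ is contained in $\B(\ZZ_N)\cup\mathcal A$.
\item The kernel projection of $Y(x)$ has trace $\max(m(x),0)$. The points of $\mathcal A$ are isolated in $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We may assume that $N>d$, since the case $N=d$ follows by restricting to $g^\perp=0$. Let $-\infty<l(\omega)<0$ and $\xi=\B(\omega)$. If $\xi^\perp\ne0$, then $g\ne0$ by \eqref{eqn:perp}, and $\omega=\Phi(\xi)$ by Lemma \ref{lem:inverse}(1).

Suppose instead that $\xi=x\in\R^d$. The local inverse from Lemma \ref{lem:inverse}(2) takes values in $\{l<0\}$ near $x$, so it agrees with $\Phi$ off $\R^d$. Hence $\omega=\lim_{\epsilon\to0}\Phi(x,\epsilon)$, which proves injectivity. Moreover, the even function $\epsilon\mapsto S(x,\epsilon)=-1/l$ extends analytically across $0$. Thus $y\mapsto\tau[(Y(x)^2+y)^{-1}]$ extends analytically across $y=0$.

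We now argue as in \cite{HallHo2}. Let $\nu$ be the spectral measure of $Y(x)^2$. Cauchy's estimates and monotone convergence give $\int r^{-k}d\nu(r)\le C^k$ for all $k\ge1$. So $\nu$ vanishes near $0$, and $Y(x)$ is invertible because $\tau$ is faithful. The formulas for $\G$ and $S$ extend to $x$ by continuity.

Conversely, let $x\in\R^d\setminus\sigma$. Any limit point of $\Phi(x,\epsilon)$ in $\RR_N$ has $l=-1/S(x)<0$ and $\B=x$, which proves surjectivity. The inverse is continuous at finite points by Lemma \ref{lem:inverse}(2). It is continuous at $\infty$ because $o$ is the only point with $l=-\infty$.

(2) Let $\xi_k\notin\sigma$ tend to $x\in\sigma$, and let $\omega$ be a limit point of their preimages in $\{l<0\}$. Then $l(\omega)\le0$ and $\B(\omega)=x$, so $l(\omega)=0$ by (1). Hence $S(\xi_k)\to\infty$. If $g(\omega)=\infty$, then $T(\omega)\le1$ by \eqref{eqn:lT}. So either $\omega\in\ZZ_N$ or $m(x)>0$.

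(3) Take $N=d+1$. The trace in question is the limit, as $\epsilon\to0^+$, of
\[
\epsilon^2S=\epsilon\eta=-l\eta^2\le1-T,
\]
evaluated at $\Phi(x,\epsilon)$. If the limit is positive, then $g\to\infty$, and so $1-T\to m(x)$. Conversely, the intersection of the spectral projections of the $p_j$ at the $x_j$ has trace at least $m(x)$, and $Y(x)$ vanishes on it.

If $m(x)>0$, apply Lemma \ref{lem:inverse}(2a) at the point $(x_je_j)_j$. On a punctured neighborhood of $x$, the local inverse has $T<1$ and $g\ne\infty$, so $l<0$. By (1), this neighborhood is disjoint from $\sigma$.
\end{proof}

\subsection{When $d\le4$}
A point of $\RR_4$ is \textbf{regular} if $g\notin\Gamma\cup\{0,\infty\}$ and $\nabla l\ne0$ there.

\begin{lemma}\label{lem:sign}
Let $d\le4$ and $\omega\in\RR_4$. Suppose that $g(\omega)$ and $l(\omega)$ are finite, or that $\omega\in\ZZ_4$. Then every neighborhood of $\omega$ contains a regular point at which $l=l(\omega)$. Moreover, the set $\{l<-\lambda\}\subset\RR_4$ is connected for every $\lambda\ge0$.
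\end{lemma}

\begin{proof}
We first show that $\RR_4\setminus g^{-1}(\Gamma)$ is connected. Each sphere in $\Gamma_j$ spans a hyperplane orthogonal to $e_j$, so the spheres for different $j$ are distinct. The fundamental group of $\hat\HH\setminus\Gamma$ is generated by small loops around generic points of these spheres, joined to the base point. A fiber of $g$ is the product of the fibers of the $\G_j$, and a loop around $\Gamma_j$ moves only the $j$th factor. The action on that factor is transitive, because $\mathcal G_j^{-1}(\Gamma)$ is semialgebraic of dimension at most $2$ and so has connected complement. Hence the action on the product is transitive, as required. Since $l$ is real-analytic away from $g^{-1}(\Gamma\cup\{0,\infty\})$ and is unbounded near $o$, it is not constant on any open set.

Suppose that $g(\omega)$ and $l(\omega)$ are finite. Take a small ball $O$ centered at $g(\omega)$, and let $\tilde O$ be the part of $g^{-1}(O)$ near $\omega$. Let $O'$ be a component of $\tilde O\setminus g^{-1}(\Gamma)$. It is a finite covering of $O\setminus\Gamma$. The sum of $l-l(\omega)$ over its sheets is bounded and harmonic, by Proposition \ref{prop:harmonic}(2). So it extends harmonically to $O$, and it vanishes at the center.

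If $l-l(\omega)$ did not take both signs on $O'$, the maximum principle would force it to vanish identically there. Hence it takes both signs, and its zero set disconnects $O'$. This zero set is then not polar, so it contains a regular point.

If $g(\omega)=\infty$ and $T(\omega)=1$, the same argument applies to $T-1$. By \eqref{eqn:lT}, this is the Kelvin transform of $l$, so it is harmonic in the coordinate $g^\sharp$.

Finally, suppose that a component of the manifold $\{l<-\lambda\}$ does not contain $o$. Then $l$ attains a finite minimum inside it. This contradicts the first assertion, because $l$ takes smaller values near any regular point of the same level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
The statements about $\mathcal A$ and about $\HH\setminus\sigma$ follow from Proposition \ref{prop:resolvent} and Lemma \ref{lem:sign}. For the rest, let $N=d+1$, and let $\ZZ^+$ be the part of $\ZZ_{d+1}$ where $g$ is finite and $\eta>0$.

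Let $\omega\in\ZZ^+$ and $x=\B(\omega)$. By Lemma \ref{lem:inverse}(2c), $\B$ has a real-analytic local inverse near $(x,0)$, and along it $l=-\epsilon/\eta$. For $\epsilon>0$ it therefore coincides with $\Phi$. So $\omega=\lim_{\epsilon\to0^+}\Phi(x,\epsilon)$, a neighborhood of $x$ lies in $\D$, and $\G$ extends analytically from $\epsilon>0$ across $(x,0)$. Conversely, if $x\in\D$, then every limit point of $\Phi(x,\epsilon)$ lies in $\ZZ^+$. Thus $\D$ is open, and $\B:\ZZ^+\to\D$ is a bijection with real-analytic inverse. Also $\D\subset\sigma$, since $S=\eta/\epsilon\to\infty$.

Given $\omega\in\ZZ^+$, write $g=[\bar w_j,n_j]_j$. By \eqref{eqn:t} and $T=1$,
\[
\omega_j=x_je_j+(1-t_j)g^\sharp ,
\]
and \eqref{eqn:system} follows from \eqref{eqn:slice}. Conversely, given a solution of \eqref{eqn:system}, put $g=(\Re w_1,\dots,\Re w_d,\eta)$, with $\eta>0$ chosen so that $|g|=|w_1|$. The same formula then defines a point of $\ZZ^+$ with $\B=x$. So \eqref{eqn:system} describes $\D$, which is semialgebraic by the Tarski--Seidenberg theorem.

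Every point of $\sigma$ is a boundary point in $\R^{d+1}$. By Proposition \ref{prop:resolvent}(2) and the symmetry $\eta\mapsto-\eta$,
\begin{equation}\label{eqn:inclusion}
\sigma\subset\D\cup\B(\ZZ_d)\cup\mathcal A .
\end{equation}
It remains to prove that each $\omega\in\ZZ_d$ is a limit of points of $\ZZ^+$.

If $g(\omega)$ is $0$ or $\infty$, then $g$ or $g^\sharp$ is a chart of $\RR_{d+1}$ at $\omega$. Otherwise the $t_j$ are positive with sum $1$. Since $d\ge3$, at most one of them is $\ge1/2$. So all the $\G_k$, except possibly one $\G_j$, are locally invertible, and $\omega_j$ is a chart. In each case, $\eta$ has the sign of the last coordinate of the chart.

Since $\omega\in\RR_4\subset\RR_{d+1}$, Lemma \ref{lem:sign} shows that $l$ takes both signs in every small coordinate ball around $\omega$. By continuity and symmetry, it takes both signs in the half-ball $\eta>0$. Hence it vanishes somewhere in this half-ball, at a point of $\ZZ^+$.
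\end{proof}

The boundary heuristic of \cite{Zhou2} imposes the two conditions $l=0$ and $\eta=0$. It holds in the following form.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:spectrum}, the boundary of $\D$ in $\R^d$ is $\B(\ZZ_d)$. If $d=4$, then $\partial\sigma=\B(\ZZ_4)\cup\mathcal A$.
\end{corollary}

\begin{proof}
A point of $\B(\ZZ_d)$ is a limit of points of $\D$ along which $\eta\to0$ or $g\to\infty$. So it lies in $\overline\D\setminus\D$. The converse follows from \eqref{eqn:inclusion}, since the points of $\mathcal A$ are isolated. If $d=4$, then Lemma \ref{lem:sign} shows that the points of $\B(\ZZ_4)$ are also limits of points of $\HH\setminus\sigma$.
\end{proof}

\subsection{When the $p_j$ have $2$ atoms}
Let $\mu_j=\frac12(\delta_{-a_j}+\delta_{a_j})$ with $a_j>0$, and put $H_j=a_j^2-x_j^2$. For $d=2$, the Brown measure lies on the hyperbola $H_1=H_2$ \cite{Zhou1}. For $d=3$, this equation opens up into triangle inequalities.

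\begin{corollary}
Let $d=3$, with $\mu_j$ as above. Put $u_1=H_2+H_3-H_1$, and define $u_2,u_3$ cyclically. Then $\sigma$ is the closure of the set of $x\in\R^3$ where $u_1,u_2,u_3>0$ and
\[
\sum_{\mathrm{cyclic}}\frac{x_1^2\,(u_1u_2+u_1u_3-u_2u_3)^2}{H_1^2}<8\,u_1u_2u_3 .
\]
\end{corollary}

\begin{proof}
Here $\mathcal A$ is empty. In \eqref{eqn:system} we have $0<t_j<1$, and the first equation reads
\[
H_jw_j^2-(1-2t_j)x_jw_j+t_j(1-t_j)=0 .
\]
Its roots are $w_j$ and $\bar w_j$. With $\kappa=|w_j|^2$, the system is therefore equivalent to
\[
\sum_jt_j=1,\qquad t_j(1-t_j)=\kappa H_j,\qquad \sum_j\frac{(1-2t_j)^2x_j^2}{4H_j^2}<\kappa .
\]
Given the first equation, the next three say that $\kappa u_1=2t_2t_3$ and cyclically. They have a positive solution exactly when all $u_j>0$. With $E=u_1u_2+u_2u_3+u_3u_1$, it is $t_1=u_2u_3/E$ and cyclically, with $\kappa=2u_1u_2u_3/E^2$. Substituting these values gives the stated inequality.
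\end{proof}

\subsection{When $d\ge5$}
In more than four dimensions, $l$ can touch the value $0$ from below.

\begin{theorem}\label{thm:five}
For every $d\ge5$, there are free, identically distributed Hermitian operators $p_1,\dots,p_d$ with three atoms, and an isolated point $x^*$ of their Clifford spectrum, such that $\G(x^*,\epsilon)$ converges to a finite vector with $\eta=0$. The point $x^*$ is not an eigenvalue, and $\sigma\ne\overline\D\cup\mathcal A$.
\end{theorem}

\begin{proof}
For $a,b>0$, let all the $\mu_j$ be the three-atom measure with
\[
f=\frac1{G_j(\zeta)}=\zeta+\frac{a\zeta}{1-\zeta}+\frac{b\zeta}{1+\zeta}.
\]
Put $c=a+b$. Inverting near $0$ gives $f-\zeta=\psi_1f+\psi_2f^2+\psi_3f^3+\cdots$, where
\[
\psi_1=\frac c{1+c},\qquad \psi_2=\frac{a-b}{(1+c)^3},\qquad \psi_3=\frac c{(1+c)^4}\ \text{ if }a=b .
\]
Use $y=g^\sharp$ as a coordinate on $\RR_{d+1}$ near $\omega=0$. If $y=[f,n]_j$, then $t_j=\Im(f-\zeta)/\Im f$. Hence $T$ is real-analytic in $(y,a,b)$, and
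\[
T=d\psi_1+2\psi_2\sum_{j\le d}y_j+\psi_3\Big(4\sum_{j\le d}y_j^2-d\,|y|^2\Big)+O(|y|^3).
\]
If $a=b$, then $T$ has a non-degenerate maximum at $y=0$, because $d>4$. The maximum value $dc/(1+c)$ increases through $1$ at $c=1/(d-1)$.

For $(a,b)$ near these parameters, $T$ is strictly concave on a fixed open ball $O$ around $0$. It has a maximum point $y^*\in O$ that depends continuously on $(a,b)$. By the intermediate value theorem, we can choose $a\ne b$ with $T(y^*)=1$. Then $y^*\ne0$ because $\psi_2\ne0$, and $y^*\in\R^d$ by symmetry.

By Lemma \ref{lem:inverse}(1), $\B$ is injective on $O$. By invariance of domain, it is a homeomorphism onto an open neighborhood of $x^*=\B(y^*)$. We have $l<0$ on $O\setminus\{0,y^*\}$. By Proposition \ref{prop:resolvent}, a punctured neighborhood of $x^*$ is therefore disjoint from $\sigma$. As $\xi\to x^*$, we have $S=-1/l\to\infty$ and $\G\to(y^*)^\sharp\in\R^d$. So $x^*$ is an isolated point of $\sigma$ and is not in $\overline\D$. It is not an eigenvalue, because $\epsilon^2S=\epsilon\eta\to0$.
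\end{proof}

\section{Brown measure of $\X$}\label{sec:measure}

In this section, the $p_j$ are atomic, $d\le4$ and $N=4$. We take Theorem \ref{thm:brown} as a definition and compute the resulting measure.

Almost surely, $W$ avoids $\Gamma$ and tends to $\infty\notin\Gamma$. So it lifts to a continuous path $\omega(s)$ in $\RR_4$, defined for $0\le s\le\infty$, with $\omega(0)=o$. For $\lambda\ge0$, let $s_\lambda\le\infty$ be the first time at which $l(\omega(s))=-\lambda$.

\begin{definition}
The \textbf{Brown measure} $\mu_\X$ of $\X$ is the distribution of $\B(\omega(s_0))$.
\end{definition}

For $d=2$, Proposition \ref{prop:resolvent} shows that $\B(\omega(s))$ is the path in Theorem \ref{thm:brown}. So in that case $\mu_\X$ is the usual Brown measure.

\begin{theorem}\label{thm:measure}
Let $2\le d\le4$, and let $p_1,\dots,p_d$ be as in Definition \ref{def:X} and atomic. Let $\ZZ^{\mathrm{reg}}$ be the set of regular points in $\ZZ_4$. Then
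\begin{equation}\label{eqn:measure}
\mu_\X=\sum_{x\in\mathcal A}m(x)\,\delta_x+\B_*\Big(\frac{|\nabla l|}{4\pi^2}\,d\mathcal H^3\big|_{\ZZ^{\mathrm{reg}}}\Big),
\end{equation}
where the gradient and the surface measure are taken in the coordinate $g$. Moreover:
\begin{enumerate}
\item The support of $\mu_\X$ is the boundary of $\sigma$ in $\HH$. For $d\le3$, this is $\sigma$.
\item If $d=3$, then $L(x)=\log\Delta(x-\X)$ and $\eta(x)=\lim_{\epsilon\to0^+}\epsilon S(x,\epsilon)$ are real-analytic on $\D$. The second term of \eqref{eqn:measure} is the measure on $\D$ with density
\[
\frac1{2\pi^2\eta}\,\Big|\sum_{i<j}\big(\partial_i^2L\;\partial_j^2L-(\partial_i\partial_jL)^2\big)\Big| .
\]
If $d=4$, the second term is absolutely continuous with respect to $\mathcal H^3$ on $\partial\sigma$.
\item If $K\ne\emptyset$ is open and closed in $\sigma$, then $\mu_\X(K)$ is positive and is an integer combination of the weights of the $\mu_j$. In particular, if all weights lie in $\frac1n\mathbb Z$, then $\sigma$ has at most $n$ connected components.
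\end{enumerate}
\end{theorem}

We first identify the function $\Gr$ of Section \ref{sec:BM}.

\begin{lemma}\label{lem:green}
For $\lambda\ge0$, the manifold $\Omega_\lambda=\{l<-\lambda\}\setminus g^{-1}(\Gamma)$ is connected, and its function $\Gr$ with pole at $o$ is $u=(-l-\lambda)/4\pi^2$. On the event $s_\lambda<\infty$, the law of $\omega(s_\lambda)$ is $|\nabla l|\,d\mathcal H^3/4\pi^2$ on the regular part of $\{l=-\lambda\}$.
\end{lemma}

\begin{proof}
Connectedness follows from Lemma \ref{lem:sign}, because $g^{-1}(\Gamma)$ has dimension at most $2$. The function $u$ is a positive solution of $-\nabla^2u=\delta_o$, so $0\le u-\Gr\le u$. Thus $u-\Gr$ is harmonic and bounded on $\Omega_\lambda$, and it tends to $0$ along $\omega(s)$ as $s\uparrow s_\lambda$. By optional stopping it vanishes at $o$, and hence everywhere. The non-regular points of the level set with finite $g$ lie over a polar set. So the last assertion follows from Section \ref{sec:BM}.
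\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
By Lemma \ref{lem:green}, the event $s_0<\infty$ contributes the second term of \eqref{eqn:measure}. For the first term, fix $\omega^*\in\RR_4$ over $g=\infty$, and let $x=\B(\omega^*)$. Choose a smooth function $\chi$ on $\HH$ that vanishes for $|g|\le1$ and equals $1$ for $|g|\ge2$. For large $r$, let $\chi_r=\chi(g/r)$ on the sheet of $\RR_4$ through $\omega^*$, and let $\chi_r=0$ elsewhere. Dynkin's formula, Lemma \ref{lem:green} and \eqref{eqn:lT} give
\[
\mathbb E\,\chi_r(\omega(s_0))=\int\frac{\max(1-T,0)}{4\pi^2|g|^2}\,\nabla^2\chi_r\,dg .
\]
The function $\nabla^2\chi_r/(4\pi^2|g|^2)$ has integral $1$, and its $L^1$-norm does not depend on $r$. On its support, $1-T\to m(x)$ uniformly as $r\to\infty$. Hence $\mathbb P(\omega(s_0)=\omega^*)=\max(m(x),0)$, which proves \eqref{eqn:measure}.

(1) The point $\B(\omega(s_0))$ is a limit of points outside $\sigma$ along which $S\to\infty$. So it lies on the boundary of $\sigma$. Conversely, this boundary is contained in $\B(\ZZ_4)\cup\mathcal A$ by Proposition \ref{prop:resolvent}(2). By Lemma \ref{lem:sign}, $\ZZ^{\mathrm{reg}}$ is dense in $\ZZ_4$. So \eqref{eqn:measure} charges every neighborhood of a boundary point.

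(2) Let $d=3$. The proof of Theorem \ref{thm:spectrum} shows that $\nabla U$, and hence $U$, extends analytically from $\epsilon>0$ across $\D$. So $L$ and $\eta$ are real-analytic, and $g=(\nabla L,\eta)$ on $\ZZ^+$. Since $l$ is even in $\eta$, the hypersurface $\ZZ^{\mathrm{reg}}$ is transverse to $\{\eta=0\}$, and its two halves contribute equally. By Proposition \ref{prop:harmonic}(3), on the half $\eta>0$ we have
\[
\star dl=\eta^{-1}(dx_1\wedge dg_2\wedge dg_3+dg_1\wedge dx_2\wedge dg_3+dg_1\wedge dg_2\wedge dx_3).
\]
The non-regular points of $\ZZ^+$ form a semialgebraic set of dimension at most $2$, so their image in $\D$ is a null set. Substituting $g_j=\partial_jL$ gives the density.

If $d=4$, then Lemma \ref{lem:inverse}(2c) shows that $\B$ is a local diffeomorphism at $\mathcal H^3$-almost every point of $\ZZ^{\mathrm{reg}}$. This gives the absolute continuity.

(3) The set $K$ contains a boundary point of $\sigma$, so $\mu_\X(K)>0$ by (1). To evaluate it, let $\Theta_j$ be the pull-back under $\G_j$ of the closed $3$-form $\star d(-1/S_j)$, where the star is taken in the coordinate $g$. Off the axis, \eqref{eqn:slice} and the Cauchy--Riemann equations give
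\[
\Theta_j=\pm\big(\Im w\;d\Re\zeta-\Im\zeta\;d\Re w\big)\wedge dn,\qquad w=G_j(\zeta),
\]
where $dn$ is the area form of the unit $2$-sphere. So $\Theta_j$ extends smoothly across the critical points of $\G_j$. It is a closed form on $\HH\setminus(\operatorname{supp}\mu_j)e_j$. Near an atom of weight $a$, the harmonic function $-1/S_j$ is asymptotic to $-a/|g|^2$. Hence the period of $\Theta_j$ around this atom is $\pm4\pi^2a$. Similarly, the period of $\star d|g|^{-2}$ around $0$ is $\pm4\pi^2$.

By Proposition \ref{prop:resolvent} and Lemma \ref{lem:inverse}, the $\omega_j$ are smooth functions on $\HH\setminus\sigma$ away from the finitely many zeros of $\G$. There the pull-back of $\star dl$ is the smooth closed form
\[
\Theta=\sum_j\omega_j^*\Theta_j+(d-1)\,\G^*(\star d|g|^{-2}).
\]
All its periods lie in $4\pi^2\Lambda$, where $\Lambda\ni1$ is the additive group generated by the weights.

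Choose neighborhoods of $K$ and $\sigma\setminus K$ with disjoint closures that contain no zero of $\G$. For small $\lambda>0$, the set $\{S\ge1/\lambda\}$ lies in their union. Let $\Sigma_\lambda$ be the part of $\{S=1/\lambda\}$ in the neighborhood of $K$. By Proposition \ref{prop:resolvent}(2) and Sard's theorem, it is a closed hypersurface for almost every such $\lambda$. We orient it by $\nabla S$.

The Jacobian of $\G$ has constant sign on the connected set $\B(\Omega_0)\setminus\{\infty\}$. So Lemma \ref{lem:green} gives
\[
\mathbb P\big(\B(\omega(s_\lambda))\in\Sigma_\lambda\big)=\frac1{4\pi^2}\Big|\int_{\Sigma_\lambda}\Theta\Big|\in\Lambda .
\]
By Stokes' theorem, the right-hand side does not depend on $\lambda$. The left-hand side tends to $\mu_\X(K)$ as $\lambda\to0$. Hence $\mu_\X(K)\in\Lambda$.

If $\Lambda\subset\frac1n\mathbb Z$, then every such $K$ has mass at least $1/n$. So $\sigma$ cannot be split into more than $n$ non-empty open and closed sets, and it has at most $n$ components.
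\end{proof}

\begin{thebibliography}{99}

\bibitem{BMS} S. T. Belinschi, T. Mai and R. Speicher, \textit{Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem}, J. Reine Angew. Math. 732 (2017), 21--53.

\bibitem{BSS} S. T. Belinschi, P. \'Sniady and R. Speicher, \textit{Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method}, Linear Algebra Appl. 537 (2018), 48--83.

\bibitem{Brown} L. G. Brown, \textit{Lidskii's theorem in the type II case}, in Geometric Methods in Operator Algebras (Kyoto, 1983), Longman, 1986, 1--35.

\bibitem{CLL} A. Cerjan, V. Lauric and T. A. Loring, \textit{Multivariable pseudospectrum in $C^*$-algebras}, arXiv:2402.15934.

\bibitem{CL} A. Cerjan and T. A. Loring, \textit{Even spheres as joint spectra of matrix models}, arXiv:2305.12026.

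\bibitem{DLS} P. H. DeBonis, T. A. Loring and R. Sverdlov, \textit{Surfaces and hypersurfaces as the joint spectrum of matrices}, arXiv:1911.00751.

\bibitem{Fueter} R. Fueter, \textit{Die Funktionentheorie der Differentialgleichungen $\Delta u=0$ und $\Delta\Delta u=0$ mit vier reellen Variablen}, Comment. Math. Helv. 7 (1934/35), 307--330.

\bibitem{Grigoryan} A. Grigor'yan, \textit{Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds}, Bull. Amer. Math. Soc. 36 (1999), 135--249.

\bibitem{Gross} R. Gross, \textit{A conformal Skorokhod embedding}, Electron. Commun. Probab. 24 (2019).

\bibitem{HallHo} B. C. Hall and C.-W. Ho, \textit{The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element}, arXiv:2006.07168.

\bibitem{HallHo2} B. C. Hall and C.-W. Ho, \textit{Spectral results for free random variables}, arXiv:2510.03382.

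\bibitem{JN} A. Jarosz and M. A. Nowak, \textit{A novel approach to non-Hermitian random matrix models}, arXiv:math-ph/0402057.

\bibitem{Kisil} V. V. Kisil, \textit{M\"obius transformations and monogenic functional calculus}, Electron. Res. Announc. Amer. Math. Soc. 2 (1996), 26--33.

\bibitem{LNSZ} F. Lehner, A. Nica, K. Szpojankowski and P. Zhong, \textit{On the Brown measure of $x+iy$, with $x,y$ selfadjoint and $y$ free Poisson}, arXiv:2512.23528.

\bibitem{Leutwiler} H. Leutwiler, \textit{Modified Clifford analysis}, Complex Variables Theory Appl. 17 (1992), 153--171.

\bibitem{Pommerenke} Ch. Pommerenke, \textit{Univalent Functions}, Vandenhoeck \& Ruprecht, 1975.

\bibitem{PortStone} S. C. Port and C. J. Stone, \textit{Brownian Motion and Classical Potential Theory}, Academic Press, 1978.

\bibitem{Wood} R. M. W. Wood, \textit{Quaternionic eigenvalues}, Bull. London Math. Soc. 17 (1985), 137--138.

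\bibitem{Zhong} P. Zhong, \textit{Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra}, arXiv:2108.09844.

\bibitem{Zhou1} M. S. Zhou, \textit{The Brown measure of non-Hermitian sums of projections}, arXiv:2411.13804.

\bibitem{Zhou2} M. S. Zhou, \textit{Quaternionic Green's function and the Brown measure of atomic operators}, arXiv:2411.17166.

\end{thebibliography}

\end{document}
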